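# Device-to-Device Load Balancing with a Reserve and Small Bids: A Polynomial-Time Online Auction with the Optimal Leading Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—In device-to-device load balancing, a cellular provider pays battery-limited devices to relay traffic out of a congested cell. Hajiesmaili, Deng, Chen and Li modeled this as an online procurement auction and stated a competitive ratio of $2\phi\eta/(\eta-1)$, where $\phi$ measures the spread of costs and $\eta$ the smallness of bids. No online algorithm can meet the demand on every feasible input. We therefore send unrelayed traffic to a reserve, whose unit price is at most $\phi$ times the lowest unit cost in the horizon. We assume that each bid amount is at most a $1/\eta$ fraction of its device's quota and of the slot's demand per adjacent station. In this model we give a randomized polynomial-time auction with competitive ratio $\phi/e+2+O(\phi/\sqrt\eta)$. It respects every capacity and, within each slot, is truthful in expectation for the reported costs. No online algorithm has ratio below $1+(\phi-1)/e$. Thus, as $\eta\to\infty$, the optimal coefficient of $\phi$ is attained in polynomial time, although maximizing the traffic relayed in even one slot is APX-hard.**

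***Index Terms*—Device-to-device load balancing, procurement auctions, competitive analysis, dependent rounding, truthfulness.**

## I. Introduction

Neighboring small cells often reach their traffic peaks at different times. Device-to-device load balancing (D2D-LB) exploits this by letting nearby devices carry traffic from a busy cell to an idle one. Relaying drains batteries, so the devices must be paid, and each can relay only a limited total amount.

Hajiesmaili et al. [1] formulated the provider's task as an online auction. Their main theorem states a ratio of $2\phi\eta/(\eta-1)$ for a polynomial-time greedy algorithm. The analysis presumes that the algorithm covers the demand in every slot. Sec. IV shows that no online algorithm can ensure this, so we put a price on uncovered traffic. Ratio $\phi$ is then trivial, since the provider can reject all bids. The question is how far below $\phi$ an efficient and truthful auction can go.

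**Theoretical Challenges and Approaches.** There are three obstacles.

First, traffic is lost in two ways. Ignorance of the future limits an online algorithm to a $1-1/e$ fraction of the offline traffic. Separately, each slot contains the budgeted allocation problem, whose natural relaxation has integrality gap $3/4$. Multiplying these guarantees gives about $0.474$. We recover the full $1-1/e\approx0.632$. Rounding at a user becomes lossless if each device is selected twice as often as the fractional solution requires. Not every selection can be doubled, but three tiers of over-selection, combined with a suitable rule for pricing batteries, are enough.

Second, the rounding must respect devices, users and stations at once. We preserve the station loads along a random walk and cut the long chains on which the walk stalls.

Third, a device has several private costs, so monotonicity in each cost does not give truthfulness. Our rounding preserves all winning probabilities exactly, which allows VCG payments computed from a linear program.

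**Summary of Contributions and Paper Organization.** Sec. II discusses earlier work and Sec. III gives the model. Sec. IV states the problem and the lower bound. Sec. V designs the single-slot auction. Sec. VI presents the online auction and the main result, Theorem 4. Sec. VII discusses tightness and limitations. Proofs are in the Appendix.

TABLE I. COMPARISON OF GUARANTEES (SEC. III COMPARES THE PARAMETERS)

| Result | Ratio | Polynomial time? | Setting |
|---|---|---|---|
| [1, Theorem 4] | $2\phi\eta/(\eta-1)$ | Yes | Greedy cover presumed to succeed |
| **Theorem 4** | $\phi/e+2+O(\phi/\sqrt\eta)$ | Yes | Reserve, small bids |
| Proposition 1 | $1+(\phi-1)/e+O(\phi/\eta)$ | No | Reserve, small bids |
| Theorem 1 | At least $1+(\phi-1)/e$ | Any running time | Reserve, small bids |

## II. Related Work

**Online Procurement Auctions.** The closest work is [1], which inflates the costs of heavily used devices and runs a greedy covering algorithm in each slot. A similar design for smart grids appears in [2]. As in [1], our incentive guarantee concerns one slot at a time. Feldman et al. [3] study the difference between myopic and non-myopic bidders in online matching. Combining fractional VCG payments with an exact randomized implementation is due to Lavi and Swamy [4].

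**Easy Rounds vs. Hard Rounds.** The constant $1-1/e$, exponential prices, and the triangular instance behind Theorem 1 come from online matching and AdWords [5]–[8]; see [9] for a recent survey. Andrews et al. [10] use primal-dual prices to minimize fulfillment cost under inventory constraints. These methods choose a best priced action in each round, which is NP-hard here. Theorem 1 and Proposition 1 adapt these standard arguments. Our contribution is to attain the same leading constant without solving the rounds exactly, which to our knowledge is new.

Our battery rule maintains, for each device, an inequality against what the device could have earned in hindsight. It is inspired by CR-Pursuit [11] and by the level-by-level accounting of Devanur et al. [12].

**Budgeted Allocation and Rounding.** If only user capacities and device limits bind, maximizing the traffic relayed in one slot is maximum budgeted allocation. This problem is NP-hard to approximate within any constant above $15/16$ [13], and its assignment relaxation can be rounded within $3/4$ [13], [14]. Lemma 1 extends Srinivasan's calculation [14] to items with different degrees of over-selection. Our random walk is dependent rounding in the style of [14], [15]. Cutting alternating paths to control side constraints goes back to [16], [17].

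## III. The Auction Model

**Devices, users and stations.** There are $T$ slots and $S$ adjacent stations. Device $u$ has a known quota $C_u$ for the whole horizon and is attached to one station. Slot $t$ reveals a demand $D^t$, user traffic volumes $M_l^t$, station capacities $N_s^t$, and a set of bids $\mathcal B^t$. The input sequence is arbitrary but fixed in advance.

**Bids.** A bid $i$ names a device $u(i)$, a user $l(i)$, an amount $a_i>0$ and a cost $b_i>0$. A winning bid incurs its whole cost and carries at most $a_i$. Only costs are private. We write $\mathcal B_u^t$ for the bids of device $u$. Truncating amounts, we may assume $a_i\le M^t_{l(i)}$.

**Reserve.** Traffic that no winner relays costs a known price $P$ per unit. This may be the congestion cost of keeping it in the busy cell, or the posted price of standby relays. Let $\phi\ge1$ satisfy $b_i/a_i\ge P/\phi$ for all bids. Except in Corollary 1, we scale money so that $P=1$.

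**Definition 1.** *For an integer $\eta\ge1$, the bids are $\eta$-small if every $i\in\mathcal B^t$ satisfies*
$$a_i\le C_{u(i)}/\eta\qquad\text{and}\qquad a_i\le D^t/(S\eta).$$

A small bid may still be as large as its user's entire traffic.

**Comparison with [1].** Besides the reserve, there are two differences.

- Our $\phi$ is measured over the whole horizon. If $P$ is the largest unit cost of a bid, then $\phi$ can be taken no larger than the parameter of [1, Eq. (12)] evaluated on all submitted bids.
- The formula for $\eta$ in [1] takes a maximum of $C_u/a_i$, although its text describes large $\eta$ as all bids being small. We follow the text and add the condition involving $D^t$.

## IV. The Auction Problem

Let $x_i\in\{0,1\}$ indicate a winning bid and let $y_i$ be its traffic. The *resources* of slot $t$ are its users, its stations and its demand. Their capacities $c_R$ are $M_l^t$, $N_s^t$ and $D^t$, respectively. Each bid uses one resource of each kind, and we write $i\in R$ if it uses $R$. With $D=\sum_tD^t$, the problem is

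$$\min\ \sum_i b_ix_i+\Big(D-\sum_i y_i\Big)$$

subject to $0\le y_i\le a_ix_i$ and

$$\sum_t\sum_{i\in\mathcal B_u^t}y_i\le C_u\quad\text{for all }u,\tag{1}$$

$$\sum_{i\in\mathcal B_u^t}x_i\le1\quad\text{for all }u,t,\tag{2}$$

$$\sum_{i\in R}y_i\le c_R\quad\text{for every resource of every slot}.\tag{3}$$

The objective is the social cost, and OPT denotes its offline minimum. Requiring the second term to vanish gives the problem of [1]. An algorithm has competitive ratio $\alpha$ if its cost satisfies $\mathbb E[\mathrm{ALG}]\le\alpha\,\mathrm{OPT}$.

A greedy cover can fail even in one slot. Let $u_1$ bid for users $l_1,l_2$, and let $u_2$ bid only for $l_1$. All amounts and user volumes are 1, and the demand is 2. If $(u_1,l_1)$ is cheapest, the algorithm of [1] selects it and cannot finish, although the instance is feasible. Over many slots, every algorithm can fail.

**Theorem 1.** *Fix $\phi\ge1$ and an integer $\eta\ge1$. On instances with $\eta$-small bids, no randomized online algorithm has ratio below $1+(\phi-1)/e$. Nor can it guarantee to relay an expected fraction above $1-1/e$ of the demand, even when all of it can be relayed offline.*

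## V. Truthful Algorithm Design for a Single Slot

In this section we fix a slot and omit its index from $\mathcal B_u$ and $M_l$.

### A. Formulating the Three-Tier Program

Each device has a weight $\lambda_u\in[0,1-1/e]$, which Sec. VI computes from earlier slots. Each bid is offered in three tiers:

| Tier $j$ | Over-selection $k_j$ | Efficiency $\psi_j=k_j-k_j^2/4$ | Allowance $m_j$ |
|---|---|---|---|
| 0 | $2$ | $1$ | $1/8$ |
| 1 | $3/2$ | $15/16$ | $2/8$ |
| 2 | $1$ | $3/4$ | $3/8$ |

Note that $\sum_jk_jm_j=1$. We solve the following program in $\xi\ge0$, breaking ties deterministically:

$$\begin{aligned}
\max\quad&\sum_{i,j}(\lambda_{u(i)}\psi_ja_i-k_jb_i)\,\xi_{ij}\\
\text{s.t.}\quad&\sum_{i\in\mathcal B_u}\xi_{ij}\le m_j&&\text{for all }u,j,\\
&\sum_{i\in R}\sum_ja_i\xi_{ij}\le c_R&&\text{for all }R.
\end{aligned}\tag{4}$$

The planned winning probability and planned traffic of bid $i$ are
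$$\bar x_i=\sum_jk_j\xi_{ij},\qquad \bar y_i=\sum_j\psi_ja_i\xi_{ij}.$$
Tier 0 turns all the capacity it books into traffic, but spends twice the winning probability. The other tiers give up some traffic to save probability.

### B. Rounding Algorithm Design

Call $o=(i,j)$ an *item*. Set $a_o=a_i$, $k_o=k_j$ and $r_o=1-k_o/4$. The algorithm maintains a probability $p_o$ and a traffic value $f_o$ for each item, initially
$$p_o=k_j\xi_{ij},\qquad f_o=r_oa_op_o.$$
The items of each device satisfy the *device inequality* $\sum_op_o\le1$. The items of user $l$ satisfy
$$\sum_o a_op_o/k_o\le M_l.\tag{5}$$

Suppose that at most two items of a user have fractional probabilities. Let $\Delta$ be the face of the unit cube on that user's items obtained by fixing the integral coordinates. If two coordinates $p_1,p_2$ are fractional, also impose a *pair inequality*: $v_1+v_2\le1$ if $p_1+p_2\le1$, and $v_1+v_2\ge1$ otherwise. Then $\Delta$ is a simplex with 0/1 vertices, and it contains the user's part of $p$.

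**Lemma 1.** *Under (5), one can compute in polynomial time an affine map $F$ on $\Delta$ such that $F_o(p)=r_oa_op_o$ and, for all $v\in\Delta$,*
$$0\le F_o(v)\le a_ov_o,\qquad\sum_oF_o(v)\le M_l.$$

Let $n$ be the number of items and $\bar a$ the largest amount in the slot. We use three notions.

**Closing a user.** Every user starts *open*, with $f_o=r_oa_op_o$ on its items. As soon as it has at most two fractional items, possibly at the start, we *close* it. We compute $F$, round its vertex values down to multiples of $\bar a/n$, and extend these values affinely. From then on this map defines $f$ on the user's items, and we enforce its pair inequality, if any.

**Walking.** Find a nonzero direction for $p$ that preserves:

- all integral coordinates;
- all tight device and pair inequalities;
- the left side of (5) for each open user;
- the sum of $f$ over each station.

Follow this direction forward or backward until another box, device or pair inequality becomes tight. Choose between the two moves at random so that the expected change is zero. Close any eligible users, and repeat until no direction exists.

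**Chains.** A *link* is a tight device or pair inequality with exactly two fractional items. Links of the second kind are *user links*. An item lies in at most one link of each kind. The links therefore arrange the fractional items into paths, possibly of one item, and even cycles. We call these *chains*.

> **Algorithm 1: Single-Slot Rounding, with an integer parameter $h\ge1$**
>
> 1. Walk.
> 2. Number the user links consecutively along each chain. Choose the residue modulo $h$ whose links have the least total $f$ on their items.
> 3. Cut each of these links: fix $f=0$ on its two items, fix $f$ at its current values on the user's other items, and drop the pair inequality.
> 4. Walk again.
> 5. Set $f=0$ on the remaining fractional items and fix all other values of $f$. Each device selects at most one item, taking $o$ with probability $p_o$.
> 6. Let $X_i$ indicate that an item of bid $i$ is selected, and let $Y_i=\sum_jf_{(i,j)}$.

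### C. Rounding Loss Analysis

**Theorem 2.** *Algorithm 1 runs in polynomial time. Its output always satisfies (2), (3) and $0\le Y_i\le a_iX_i$. Moreover, $\mathbb E X_i=\bar x_i$, $\mathbb E Y_i\le\bar y_i$, and*
$$\sum_i\mathbb E Y_i\ge\sum_i\bar y_i-D^t/h-37Sh\bar a.$$

### D. Truthfulness Analysis

Let $W$ be the value of (4), and let $W_{-u}$ be its value without the bids of $u$. Device $u$ is paid
$$\sum_{i\in\mathcal B_u}b_iX_i+W-W_{-u}.\tag{6}$$

**Theorem 3.** *For every history and all reports of the other devices, reporting all its costs truthfully maximizes a device's expected utility in the current slot. A truthful device has nonnegative utility in every outcome.*

## VI. The Online Algorithm Design

Fix a basic optimal dual solution of (4). Let $q_R\ge0$ be the price of resource $R$, and put $q_i=\sum_{R\ni i}q_R$. For each device define

$$G_u=\sum_{i\in\mathcal B_u}\sum_j\big((\psi_j-q_i)a_i-k_jb_i\big)\xi_{ij},$$

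$$\Lambda_u(w)=\max\Big\{0,\ \max_{i\in\mathcal B_u}\big((w-q_i)a_i-2b_i\big)\Big\}.$$

Here $G_u$ is the device's planned saving after paying for the resources it books. The function $\Lambda_u(w)$ is what its best bid would earn if traffic were worth $w$ and costs were doubled. Let $\bar y_u=\sum_{i\in\mathcal B_u}\bar y_i$. The tiers are chosen to make the next lemma true.

**Lemma 2.** *For every device, with $\lambda=\lambda_u\in[0,1-1/e]$,*
$$G_u\ge\Lambda_u(\lambda),\tag{7}$$
$$\bar y_u\le\frac{G_u}{1-\lambda}-\int_0^\lambda\frac{\Lambda_u(w)}{(1-w)^2}\,dw.\tag{8}$$

Inequality (7) lets a device keep up with its hindsight benchmark. Inequality (8) limits the battery it spends in doing so.

> **Algorithm 2: The Online Auction**
>
> Set $\Gamma=\lfloor\eta(1-1/e)\rfloor/\eta$ and $h=\lceil\sqrt\eta/6\rceil$. For each device, set $\lambda_u^0=\Gamma$ and $H_u^0(w)=C_u(w-\Gamma)$. In slot $t$:
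>
> 1. Solve (4) and its dual with weights $\lambda_u^{t-1}$.
> 2. Select winners by Algorithm 1 and pay according to (6).
> 3. Each winner relays the smaller of $Y_i$ and its remaining quota. The rest of the demand goes to the reserve.
> 4. Set $H_u^t(w)=H_u^{t-1}(w)+G_u^t-\Lambda_u^t(w)$.
> 5. Let $\lambda_u^t$ be the least multiple of $1/\eta$ in $[0,\Gamma]$ at which $H_u^t\ge0$.

By (7) and induction, $H_u^t(\lambda_u^{t-1})\ge H_u^{t-1}(\lambda_u^{t-1})\ge0$. So Step 5 is well defined and the weights never increase. Since $H_u^t$ is concave, binary search on $[0,\lambda_u^{t-1}]$ implements this step. The weights and programs do not depend on the random choices, and the algorithm does not need to know $\phi$.

**Lemma 3.** *With $\eta$-small bids, $\sum_t\bar y_u^t\le(1+2e/\eta)C_u$ for every device.*

**Lemma 4.** *If an offline feasible solution has total bid cost $B^*$ and relays total traffic $Y^*$, then, summing over all slots,*
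$$\sum_i(\bar y_i-b_i\bar x_i)\ge\Gamma Y^*-2B^*.$$

**Theorem 4.** *In the model with a reserve, Algorithm 2 runs in polynomial time, always satisfies (1)–(3), and has the per-slot incentive properties of Theorem 3. Let $\varepsilon_\eta=13/\sqrt\eta+44/\eta$. With truthful, $\eta$-small bids, every offline feasible solution satisfies*
$$\mathbb E[\mathrm{ALG}]\le2B^*+(D-Y^*)+Y^*/e+\varepsilon_\eta D.\tag{9}$$
*Consequently the competitive ratio is at most*
$$\frac{\phi}{e}+2+\varepsilon_\eta\phi.$$
*With truthful bids of any size, it is at most $(2-1/e)\phi$.*

Inequality (9) also gives a guarantee when no reserve exists and $P$ is only a parameter of the algorithm. Take $Y^*=D$ and undo the scaling of money.

**Corollary 1.** *Suppose that an instance of the original problem of [1] is feasible, has optimum $B^*$, and has truthful, $\eta$-small bids. For any $P>0$, Algorithm 2 satisfies*
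$$\mathbb E[\text{bid cost}]+P\,\mathbb E[\text{uncovered demand}]\le2B^*+(1/e+\varepsilon_\eta)PD.$$

As $P$ and $\eta$ grow, the guaranteed covered fraction tends to $1-1/e$. This is optimal by Theorem 1.

## VII. Discussion

### A. The Cost of Polynomial Time

If slots may be solved exactly, standard exponential prices match Theorem 1 as $\eta\to\infty$.

**Proposition 1.** *With a reserve and $\eta$-small bids, there is a deterministic auction, truthful in each slot, with ratio at most $1+(\phi-1)(1/e+e^{1/\eta}-1)$. It solves an integer program in each slot.*

The limiting optimal ratio is therefore exactly $1+(\phi-1)/e$. By Theorem 4, requiring polynomial time and allowing randomization increases it by at most $1+1/e$, whatever the value of $\phi$.

### B. Limitations

We do not know whether this additive gap can be closed, or whether the condition $a_i\le D^t/(S\eta)$ can be removed. The constants in $\varepsilon_\eta$ are not optimized, and our bound beats the trivial ratio $\phi$ only when $\eta$ is large and $\phi>2e/(e-1)$. Theorem 3 does not cover misreported amounts or reports intended to influence later slots.

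## VIII. Conclusions

For D2D-LB with a reserve and small bids, the best coefficient of $\phi$ in the competitive ratio tends to $1/e$. A polynomial-time auction that is truthful in expectation in each slot attains it. The rounding loss in a slot can be absorbed by winning probability that an optimal online policy does not otherwise need. It would be interesting to know which other online problems with hard rounds behave in this way.

## Appendix

### A. Proof of Theorem 1

Take $n$ groups of $\eta$ devices, each device having quota $\eta$. There is one user and one station, and all three resource capacities equal $\eta$ in every slot. Order the groups uniformly at random. There are $n$ phases of $\eta$ slots each. In phase $g$, the devices of the groups in positions $g,\dots,n$ bid amount 1 at cost $1/\phi$.

These bids are $\eta$-small. Offline, the group in position $g$ serves phase $g$. It follows that all of $D=n\eta^2$ can be relayed, at cost $D/\phi$.

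Condition on the algorithm's randomness and on the groups in the first $g-1$ positions. This determines its decisions in phase $g$. The group in any position $j\ge g$ is uniform among the remaining groups, so its expected traffic in that phase is at most $\eta^2/(n-g+1)$. Each group has total quota $\eta^2$. Hence the relayed traffic $Y$ satisfies
$$\frac{\mathbb EY}{D}\le\frac1n\sum_{j=1}^n\min\Big\{1,\sum_{g=1}^j\frac1{n-g+1}\Big\}\ \xrightarrow{n\to\infty}\ \int_0^1\min\{1,-\ln(1-s)\}\,ds=1-\frac1e.$$
The algorithm's cost is at least $Y/\phi+D-Y$. Dividing by $D/\phi$ gives the bound on the ratio. ∎

### B. Proof of Lemma 1

Write $M=M_l$. Let $V$ be the random vertex of $\Delta$ with mean $p$, and put $\theta_v=\Pr[V=v]$. Build a network with the following arcs:

- from the source to each vertex $v$, with capacity $\theta_vM$;
- from $v$ to each item $o$, with capacity $\theta_va_ov_o$;
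- from $o$ to the sink, with capacity $r_oa_op_o$.

Given a flow saturating all sink arcs, let $F_o(v)$ be the flow on $(v,o)$ divided by $\theta_v$, or zero if $\theta_v=0$. Its affine extension has the required properties. By the max-flow min-cut theorem, such a flow exists if every set $J$ of items satisfies
$$\mathbb E\min\Big\{M,\sum_{o\in J}a_oV_o\Big\}\ge Q:=\sum_{o\in J}r_oa_op_o.\tag{10}$$
Deleting items preserves (5), so we may assume that $J$ contains all items. Since $r_o\le\min\{1,1/k_o\}$, we have $Q\le\min\{M,\sum_oa_op_o\}$. This proves (10) if no item is fractional.

*One fractional item.* Let item 1 have probability $\theta\in(0,1)$. Let $I$ be the set of items with probability 1, and put $A=\sum_{o\in I}a_o$. If $A\ge M$ or $A+a_1\le M$, the preceding bound on $Q$ suffices. Otherwise the left side of (10) is $(1-\theta)A+\theta M$. Using $k/4+\theta^2/k\ge\theta$ twice, together with (5) and $a_1\le M$, we get
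$$\begin{aligned}
Q-(1-\theta)A&=\sum_{o\in I}(\theta-k_o/4)a_o+\theta r_1a_1\\
&\le\theta^2(M-\theta a_1/k_1)+\theta(1-k_1/4)a_1\\
&\le\theta^2M+\theta(1-\theta)a_1\ \le\ \theta M.
\end{aligned}$$

*Two fractional items.* Move $(p_1,p_2)$ in both directions to the boundary of the unit square, keeping the left side of (5) fixed. This writes $p$ as a mixture of two points covered by the earlier cases. As $Q$ is linear in $p$, some distribution on 0/1 vectors with mean $p$ satisfies (10).

The function $g(v_1,v_2)=\min\{M,A+a_1v_1+a_2v_2\}$ satisfies $g(1,1)+g(0,0)\le g(1,0)+g(0,1)$. For fixed marginals, its expectation is therefore largest when the probability of $(1,1)$ is smallest. The distribution of $V$ attains the smallest possible value, $\max\{0,p_1+p_2-1\}$. So $V$ also satisfies (10). ∎

### C. Proof of Theorem 2

*Feasibility and expectations.* Throughout the algorithm, $0\le f_o\le a_op_o$, and $f$ respects each user's capacity. For open users this follows from (5) and $r_o\le\min\{1,1/k_o\}$. For closed users it follows from Lemma 1. Rounding down and cutting preserve both properties.

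Initially $f$ respects the station and demand capacities, because $\psi_j\le1$. Walk steps preserve each station's total, and all other operations only decrease $f$. In Step 5 the device inequalities make the selection possible, and every item that keeps positive traffic has $p_o=1$. The output is thus feasible.

Each $p_o$ is a martingale, so $\mathbb EX_i=\bar x_i$. During a walk step $f$ is affine in $p$, so each $f_o$ is a supermartingale. Hence $\mathbb EY_i\le\bar y_i$.

*A walk stops with at most $3S$ chains.* Suppose that there are $c$ chains. The link equations leave one degree of freedom per chain, namely alternating increases and decreases.

A tight device or pair inequality cannot contain exactly one fractional item. Apart from links and the $S$ station equations, every nontrivial equation on the fractional items therefore belongs to a device or an open user with at least three of them.

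Give each item a device side and a user side. A chain has at most two sides that are not in links. Each of these remaining equations uses at least three such sides, and no side is used twice. There are thus at most $2c/3+S$ equations on the $c$ degrees of freedom. A nonzero direction exists whenever $c>3S$.

*At most $36Sh$ fractional items reach Step 5.* Call the pieces of chains left by Step 3 *blocks*. A block has at most $2h-2$ user links, even if it wraps around the start of a cycle's numbering. It therefore has at most $4h$ items. Its link equations persist, so it is always entirely fractional or entirely integral.

Cut users never form links again. Any new link must therefore use sides that were unlinked before Step 3, and there were at most $6S$ of those. After Step 4, all but at most $6S$ fractional blocks are thus whole chains. There are at most $3S$ chains, so at most $9S$ fractional blocks remain.

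*Loss.* Rounding the affine maps loses at most $\bar a$ in total. An item lies in at most one user link, so Step 3 loses at most $D^t/h$. Step 5 loses at most $36Sh\bar a$. These add up to at most $D^t/h+37Sh\bar a$.

*Running time.* Each walk step makes a new inequality tight, so there are $O(n)$ steps. Because the affine maps are rounded to a fixed grid, all equation coefficients have polynomial bit length. Directions can then be chosen as integer vectors of polynomial bit length. Each step multiplies a common denominator of $p$ by an integer of polynomial bit length, so all numbers stay of polynomial size. As usual, we allow coin flips with rational probabilities. ∎

### D. Proof of Theorem 3

Suppose that device $u$ has true costs $\hat b_i$ and reports $b_i$. Since $\mathbb EX_i=\bar x_i$, its expected utility is
$$W+\sum_{i\in\mathcal B_u}(b_i-\hat b_i)\bar x_i-W_{-u}.$$
The first two terms are the objective of (4) at the chosen $\xi$, evaluated with the true costs of $u$. The feasible region, the weights and $W_{-u}$ do not depend on its report. Reporting $\hat b$ therefore maximizes this expression. Under that report, the realized utility is $W-W_{-u}\ge0$. ∎

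### E. Proof of Lemma 2

Omit the subscript $u$. If $\lambda=0$, all of the device's objective coefficients are negative. Then $G=\bar y=\Lambda(0)=0$, and both claims hold.

Let $\lambda>0$. The optimal dual variable of the allowance for tier $j$ is
$$\pi_j=\max\Big\{0,\ \max_{i\in\mathcal B_u}\big((\lambda\psi_j-q_i)a_i-k_jb_i\big)\Big\}.$$
Since $k_0=2$ and $k_j\le2$, we have $\pi_0=\Lambda(\lambda)$ and $\pi_j\ge\Lambda(\lambda\psi_j)$. By complementary slackness, every bid with $\xi_{ij}>0$ attains $\pi_j$, and $\sum_i\xi_{ij}=m_j$ if $\pi_j>0$. Therefore
$$G=\sum_jm_j\pi_j+(1-\lambda)\bar y.\tag{11}$$

*Proof of (7).* Put $A_j=\lambda\psi_j\sum_ia_i\xi_{ij}/m_j$, so that $\lambda\bar y=\sum_jm_jA_j$. A bid with $\xi_{ij}>0$ satisfies $\pi_j\le\lambda\psi_ja_i$. For $j<2$, trying the same bid in tier $j+1$ and using $k_{j+1}\le k_j$ gives
$$\pi_j-\pi_{j+1}\le\lambda(\psi_j-\psi_{j+1})a_i.$$
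Averaging with weights $\xi_{ij}/m_j$ yields
$$A_j\ge\pi_j,\qquad A_0\ge16(\pi_0-\pi_1),\qquad A_1\ge5(\pi_1-\pi_2).$$
The averaging is valid when $\pi_j>0$, and the bounds on $A_j$ are trivial when $\pi_j=0$. Nonnegative combinations of these bounds give
$$4A_0\ge49\pi_0-48\pi_1,\qquad 8A_1\ge34\pi_1-\tfrac{65}2\pi_2,\qquad12A_2\ge12\pi_2.$$
Since $(1-\lambda)/\lambda\ge1/(e-1)>4/7$, equation (11) implies
$$56G\ge7\pi_0+14\pi_1+21\pi_2+4A_0+8A_1+12A_2\ge56\pi_0+\tfrac12\pi_2.$$
Hence $G\ge\pi_0=\Lambda(\lambda)$.

*Proof of (8).* By (11), it suffices to show that
$$\sum_jm_j\Lambda(\lambda\psi_j)\ge(1-\lambda)\int_0^\lambda\frac{\Lambda(w)}{(1-w)^2}\,dw.$$
On $[0,\lambda]$, the function $\Lambda$ is convex, nondecreasing, piecewise linear and zero at 0. It is thus a nonnegative combination of functions $(w-\lambda s)^+$ with $s\in[0,1]$. For one such function, the claim reads
$$\sum_jm_j(\psi_j-s)^+\ge\int_s^1(\sigma-s)\rho(\sigma)\,d\sigma,\qquad\rho(\sigma)=\frac{\lambda(1-\lambda)}{(1-\lambda\sigma)^2}.\tag{12}$$
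The right side is convex in $s$. The left side is linear between consecutive points of $\{0,3/4,15/16,1\}$, so it is enough to check these four points. On $[0,1]$ we have $\rho\le\lambda/(1-\lambda)<2$ and $\int_0^1\rho=\lambda$. The right side is therefore at most $\min\{\lambda,(1-s)^2\}$.

| $s$ | $0$ | $3/4$ | $15/16$ | $1$ |
|---|---|---|---|---|
| Left side of (12) | $41/64$ | $5/64$ | $1/128$ | $0$ |
| Upper bound on right side | $1-1/e$ | $4/64$ | $1/256$ | $0$ |

Since $41/64>1-1/e$, inequality (12) holds. ∎

### F. Proof of Lemma 3

Omit the subscript $u$. Call slot $t$ *active* if $\lambda^{t-1}>0$. Other slots have $\bar y^t=0$. We first show that, in an active slot,
$$H^t(w)\le2C/\eta\qquad\text{for }0\le w\le\lambda^{t-1}.\tag{13}$$
Choose a grid point $w'\in[0,\lambda^{t-1})$ with $w-1/\eta\le w'\le w$. By minimality of $\lambda^{t-1}$, we have $H^{t-1}(w')<0$. Every $\Lambda$ is nondecreasing, so $H^{t-1}$ has slope at most $C$, and $H^{t-1}(w)\le C/\eta$. Finally, $\Lambda^t\ge0$ and $G^t\le\bar y^t\le C/\eta$. This proves (13).

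Let $\mu$ be the measure on $[0,\Gamma]$ with a unit atom at 0 and density $(1-w)^{-2}$. Then $\mu([0,\lambda])=1/(1-\lambda)$. As $\Lambda^t(0)=0$, inequality (8) becomes
$$\bar y^t\le\int_{[0,\lambda^{t-1}]}(H^t-H^{t-1})\,d\mu.$$
Sum over the active slots. For fixed $w$, those with $\lambda^{t-1}\ge w$ form an initial segment of time, so the integrand telescopes. By (13), its sum is at most $2C/\eta+C(\Gamma-w)$. Thus
$$\sum_t\bar y^t\le\frac{2C}{\eta(1-\Gamma)}+C\int(\Gamma-w)\,d\mu=\frac{2C}{\eta(1-\Gamma)}+C\ln\frac1{1-\Gamma}.$$
The lemma follows from $\Gamma\le1-1/e$. ∎

### G. Proof of Lemma 4

Let $(x^*,y^*)$ be the offline solution. Fix a device $u$ and put $\lambda=\lambda_u^T$. At most one of its bids wins in each slot, and $0\le y_i^*\le a_ix_i^*$. Considering the two signs of $\lambda-q_i$ gives
$$\Lambda_u^t(\lambda)\ge\sum_{i\in\mathcal B_u^t}\big((\lambda-q_i)y_i^*-2b_ix_i^*\big).$$
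Using $H_u^T(\lambda)\ge0$, $\lambda\le\Gamma$ and (1), we obtain
$$\sum_tG_u^t\ge C_u(\Gamma-\lambda)+\sum_t\Lambda_u^t(\lambda)\ge\sum_t\sum_{i\in\mathcal B_u^t}\big((\Gamma-q_i)y_i^*-2b_ix_i^*\big).\tag{14}$$
Let $K=\sum_Rq_Rc_R$, summed over the resources of all slots. Complementary slackness gives
$$\sum_{u,t}G_u^t=\sum_i(\bar y_i-b_i\bar x_i)-K,$$
and (3) gives $\sum_iq_iy_i^*\le K$. Summing (14) over devices and canceling $K$ proves the lemma. ∎

### H. Proof of Theorem 4

Feasibility follows from Theorem 2 and Step 3 of Algorithm 2. That step changes neither winners nor payments, so Theorem 3 applies. The weights lie on a fixed grid, so all programs and all functions $H_u^t$ have polynomial size.

*Rounding loss.* With $\eta$-small bids, $S\bar a\le D^t/\eta$ in slot $t$. By Theorem 2, the total expected loss is at most
$$\Big(\frac1h+\frac{37h}\eta\Big)D\le\Big(\frac{73}{6\sqrt\eta}+\frac{37}\eta\Big)D.\tag{15}$$

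*Quota loss.* Fix a device with quota $C$. Let $Z$ be its total traffic before truncation, so that it loses $(Z-C)^+$. Let $\nu=\mathbb EZ$, which we may assume is positive, and let $C'=\max\{C,\nu\}$. Theorem 2 and Lemma 3 give $C'-C\le2e\nu/\eta$.

The programs are deterministic, so $Z$ is a sum of independent variables in $[0,C/\eta]$. Hence $\operatorname{Var}Z\le C\nu/\eta$. Put $\beta=\nu/\sqrt\eta$ and $\gamma=\beta+C'-\nu$, so that $\gamma\ge C'/\sqrt\eta$. Apply the inequality $(z-\gamma)^+\le z^2/(4\gamma)$ to $z=Z-\nu+\beta$:
$$\mathbb E(Z-C')^+\le\frac{\operatorname{Var}Z+\beta^2}{4\gamma}\le\frac{2C'\nu/\eta}{4C'/\sqrt\eta}=\frac{\nu}{2\sqrt\eta}.$$
The means $\nu$ of all devices sum to at most $D$. The total expected quota loss is therefore at most
$$\Big(\frac1{2\sqrt\eta}+\frac{2e}\eta\Big)D.\tag{16}$$

*Cost.* The expected cost is at most $D-\sum_i(\bar y_i-b_i\bar x_i)$ plus the bounds (15) and (16). By Lemma 4 and $\Gamma\ge1-1/e-1/\eta$,
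$$D-\sum_i(\bar y_i-b_i\bar x_i)\le2B^*+(D-Y^*)+Y^*/e+D/\eta.$$
Since $73/6+1/2<13$ and $37+2e+1<44$, this proves (9).

For an optimal solution, $\mathrm{OPT}=B^*+D-Y^*$ and $Y^*\le\phi B^*$. In particular, $D\le\phi\,\mathrm{OPT}$. Substituting into (9) gives the ratio $\phi/e+2+\varepsilon_\eta\phi$.

For bids of any size, (4) has nonnegative value, so $\sum_ib_i\bar x_i\le\Gamma\sum_i\bar y_i\le(1-1/e)D$. The reserve costs at most $D$. Hence $\mathbb E[\mathrm{ALG}]\le(2-1/e)\phi\,\mathrm{OPT}$. ∎

### I. Proof of Proposition 1

Let $\delta=1-1/\phi$. If device $u$ has used a fraction $z_u$ of its quota, give it the price $\kappa_u=\delta e^{z_u-1+1/\eta}$. Admit it to the slot only if $z_u\le1-1/\eta$, which ensures (1). Over the admitted devices, minimize the slot's social cost plus $\sum_u\kappa_uy_u$, where $y_u$ is the traffic of $u$. VCG payments for this objective are truthful in the slot, as in Appendix D.

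Compare this choice with the offline solution for the slot, after moving the traffic of excluded devices to the reserve. An excluded device has $\kappa_u\ge\delta$, so its winning bid satisfies $y_i^*\le b_i+\kappa_uy_i^*$. The move thus does not increase the priced cost. Prices only increase, so
$$\mathrm{ALG}+\sum_{u,t}\kappa_u^ty_u^t\le\mathrm{OPT}+\sum_u\kappa_u^{\rm end}Y_u^*,$$
where $\kappa_u^t$ is the price at the start of slot $t$ and $Y_u^*\le C_u$ is the offline traffic of $u$.

Slot $t$ raises the price of $u$ by at most $e^{1/\eta}\kappa_u^ty_u^t/C_u$. Therefore
$$\sum_t\kappa_u^ty_u^t\ge e^{-1/\eta}Y_u^*\big(\kappa_u^{\rm end}-\delta e^{-1+1/\eta}\big).$$
Since $\kappa_u^{\rm end}\le\delta e^{1/\eta}$, we obtain
$$\mathrm{ALG}-\mathrm{OPT}\le\delta Y^*(1/e+e^{1/\eta}-1).$$
Finally, $\delta Y^*\le(\phi-1)\mathrm{OPT}$. ∎
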